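# A Short Convergence Proof for Variance-Reduced Compositional MiniMax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. introduced NSTORM for stochastic compositional minimax optimization. Their main theorem gives the rate $\widetilde O(\kappa/T^{1/3})$ with two samples per iteration, and their argument uses ten lemmas and a six-term potential. We give a self-contained proof with three short lemmas. It separates a deterministic descent inequality, valid for arbitrary update directions, from an estimation inequality that does not use concavity. The theorem is false as printed, so we correct two coefficients in its bound and add a step-size condition that the original argument also needs. Examples show that none of the three corrections can be omitted. The algorithm, its step-size schedule and the rate are unchanged.

## 1 Introduction

Deep AUC maximization and robust policy evaluation both lead to minimax problems in which an expectation sits inside a nonlinear loss. Such problems take the form
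$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y):=f(g(x),y),\qquad g(x)=\mathbb E_\xi\, g(x;\xi),\quad f(a,y)=\mathbb E_\zeta f(a,y;\zeta). \tag{1}
$$
Here $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and $\kappa=L/\mu$. The aim is to find a point with $\mathbb E\|\nabla\Phi(x)\|\le\epsilon$, where $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$.

The first methods for (1) had sample complexity of order $\epsilon^{-4}$ [2, 3]. Liu et al. [1] proposed NSTORM, which maintains four recursive momentum estimators, and stated a bound giving complexity $\widetilde O(\kappa^3/\epsilon^3)$ without large batches. Their argument follows six coupled quantities from one iteration to the next: the value of $\Phi$, the distance from $y_t$ to the maximizer, and four estimation errors.

In this paper we replace that system by two inequalities. Let $\mathcal D$ be the accumulated squared length of the update directions, and let $\mathcal E$ be their accumulated squared error. We show that

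1. the accumulated squared gradient of $\Phi$ is at most twice the initial gap plus $\frac38(4\mathcal E-\mathcal D)$, whatever the directions are; and
2. for the NSTORM directions, $4\mathcal E-\mathcal D$ is at most an explicit sampling-noise term.

Substituting the second inequality into the first proves the theorem. The whole proof is in Appendices A and B and invokes no result from the optimization literature. Appendix C, which the proof does not use, explains why the printed statement must be corrected.

## 2 Related Work

**Compositional minimization problem:** Wang, Fang and Liu [4] analyzed methods that track the inner value with an auxiliary sequence. The STORM estimator, its one-step error recursion and the weight $1/\eta_{t-1}$ that makes the recursion telescope are due to Cutkosky and Orabona [5]. Jiang et al. [6] nested these estimators, projected the Jacobians and bounded the increments of the inner estimator. Summing the error recursion before combining it with descent is also an established device; see, for example, [7]. Our Lemma 2 packages these ideas so that one application supplies the input to the next. For ordinary minimization, Jiang et al. [8] recently gave a short potential-based analysis of STORM with no logarithmic factor and no initial batch.

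**Minimax optimization problem:** Lin, Jin and Jordan [9] analyzed descent ascent by tracking the distance to the maximizer, and Luo et al. [10] obtained complexity $O(\kappa^3/\epsilon^3)$ with large batches. We take potentials of the form $\Phi+\lambda(\Phi-F)$, and the idea of paying for the primal bias with the dual gradient, from Yang et al. [11, 12]. The choice $\lambda=1$ also occurs inside a larger potential in the Polyak–Łojasiewicz (PL) appendix of [1]. That appendix and the recent adaptive, noncompositional analysis [13] derive separate recursions for $\Phi$, the gap $\Phi-F$ and the estimation errors, and then couple them. We need neither a gap recursion nor a joint potential. Later work on compositional minimax problems [14, 15, 16] studies other algorithms, and we know of no other proof of the NSTORM theorem. Our contribution is the shorter arrangement of these known tools, together with the corrected statement.

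## 3 The Proposed Analysis

### 3.1 Proof Challenge

The direction used to update $x_t$ differs from $\nabla\Phi(x_t)$ for two reasons.

First, $y_t$ is not the maximizer. The resulting bias is at most a multiple of $\|\nabla_yF\|$, while ascent in $y$ lowers $2\Phi-F$ at rate $\|\nabla_yF\|^2$. The bias can therefore be absorbed in the iteration in which it occurs, and the movement of the maximizer need not be followed.

Second, the gradients are estimated, and the outer estimators are evaluated at an estimated point. We bound both the error and the speed of a STORM estimator by the speed of its input. One lemma then covers all four estimators.

### 3.2 Nested STOchastic Recursive Momentum (NSTORM)

Given an oracle $H(z;\omega)$ and step sizes $\eta_t$, the *STORM estimator along $(z_t)$ with rate $c$* is
$$
s_1=H(z_1;\omega_1),\qquad s_{t+1}=H(z_{t+1};\omega_{t+1})+(1-c\eta_t^2)\big(s_t-H(z_t;\omega_{t+1})\big). \tag{2}
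$$
At each iteration, including the first, NSTORM draws fresh independent samples $\xi_t$ and $\zeta_t$. It maintains four instances of (2).

| Estimator | Oracle | Along | Rate |
|---|---|---|---|
| $u_t$ | $g(\cdot\,;\xi)$ | $x_t$ | $c_1$ |
| $v'_t$ | $\nabla g(\cdot\,;\xi)$ | $x_t$ | $c_1$ |
| $v''_t$ | $\nabla_af(\cdot\,;\zeta)$ | $(u_t,y_t)$ | $c_1$ |
| $w_t$ | $\nabla_yf(\cdot\,;\zeta)$ | $(u_t,y_t)$ | $c_2$ |

Here $\nabla g$ is the transposed Jacobian, and unmarked matrix norms are Frobenius norms. For $t\ge2$, the new value of $v'_t$ is projected onto the ball of radius $C_g$. Starting from $x_1$ and $y_1=y^*(x_1)$, where $y^*(x)=\arg\max_{y\in\mathcal Y}F(x,y)$, the method sets
$$
v_t=v'_tv''_t,\qquad x_{t+1}=x_t-\gamma\eta_tv_t,\qquad y_{t+1}=y_t+\eta_tw_t. \tag{3}
$$
This is Algorithm 1 of [1], with $\beta_{t+1}=c_1\eta_t^2$ and $\alpha_{t+1}=c_2\eta_t^2$.

### 3.3 Convergence Analysis of NSTORM

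Let $\mathcal X$, $\mathcal A\supseteq g(\mathcal X)$ and $\mathcal Y$ be closed convex sets with nonempty interior that contain $x_t$, $u_t$ and $y_t$, respectively, for $t\le T+1$. They may be whole spaces. We suppose that $\Phi_*=\inf_{\mathcal X}\Phi$ is finite and that the following assumptions hold on these sets.

**Assumption 1.** (Smoothness) The maps $g(\cdot\,;\xi)$ and $\nabla g(\cdot\,;\xi)$ are Lipschitz with constants $L_f$ and $L_g$, respectively, and
$$\mathbb E\|\nabla f(z;\zeta)-\nabla f(z';\zeta)\|^2\le L^2\|z-z'\|^2 .$$

**Assumption 2.** (Bounded Gradient) We have $\|\nabla g\|\le C_g$ and $\|\nabla_af\|\le C_f$.

**Assumption 3.** (Bounded Variance) The oracles for $g$, $\nabla g$ and $\nabla f$ are unbiased, with variances bounded by positive constants $\sigma_g^2$, $\sigma_{g'}^2$ and $\sigma_f^2$.

**Assumption 4.** (Strongly Concave) Each $f(a,\cdot)$ is $\mu$-strongly concave, where $0<\mu\le L$.

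These hypotheses make explicit two conventions of [1]. That paper applies its assumptions at the unprojected points $x_t,u_t,y_t$. It also states smoothness for the mean $f$, but applies it to sampled gradients in its Lemmas 7 and 8.

We keep the constants of [1]:
$$
\begin{aligned}
B&=100\kappa^2L^2C_g^2+2L_f^2+2L_g^2+12L^2L_f^2+4L^2C_g^2,\\
\Delta&=\Phi(x_1)-\Phi_*,\qquad \sigma^2=\sigma_g^2+\sigma_{g'}^2+\sigma_f^2+L^2\sigma_g^2,\\
\Lambda&=c_1^2\big(2\sigma_g^2+2\sigma_{g'}^2+2\sigma_f^2+4L^2\sigma_g^2\big)+4c_2^2\sigma_f^2 .
\end{aligned}
$$

**Theorem 1.** *Let Assumptions 1–4 hold, and run NSTORM with $\eta_t=(m+t)^{-1/3}$, where*
$$
m\ge\max\{c_1^3,c_2^3\},\quad c_1\ge2+4\gamma(C_f^2+C_g^2),\quad c_2\ge\tfrac23+180L^2,\quad 0<\gamma\le 1/B, \tag{4}
$$
$$
8\gamma\kappa^2C_g^2\le1. \tag{5}
$$
*Then, for every $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(x_t)\|\le\frac{m^{1/6}\sqrt M}{\sqrt{\gamma T}}+\frac{\sqrt M}{\sqrt\gamma\,T^{1/3}}, \tag{6}
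$$
*where $M=2\Delta+5m^{1/3}\sigma^2+\frac{15}{16}\Lambda\ln(1+T/m)$.*

**Remark 1.** Theorem 1 of [1] asserts (6) with $M_0=\Delta+\sigma^2+\Lambda\ln(m+T)$ in place of $M$, under parameter conditions that imply (4). Each of our three corrections restores something lost in its derivation.

- *The factor $m^{1/3}$.* The potential in [1] weights the initial errors by $1/\eta_0=m^{1/3}$, but $M_0$ omits this weight. Example 1 shows that a factor of this order is necessary.
- *The coefficient of $\Delta$.* The estimate in [1] concerns $\frac\gamma2\sum_t\eta_t\mathbb E\|\nabla\Phi(x_t)\|^2$, and the factor $\frac12$ is then dropped. Example 2 shows that coefficient $1$ is impossible, even after the first correction.
- *Condition (5).* The coefficient of $\mathbb E\|v_t\|^2$ that [1] needs to be nonpositive is at least $\eta_t(20\kappa^4C_g^4\gamma^3-\gamma/4)$, which forces (5). In that calculation $C_g^4$ is miscopied as $C_g^2$. Condition (5) follows from (4) whenever $L\ge0.3$, and Example 3 shows that it cannot be dropped in general.

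We do not claim that the numbers $2$, $5$ and $8$ are optimal. For any fixed instance and parameters, $M\le M_0$ once $T$ is large enough, so under (5) the printed inequality then holds verbatim.

**Remark 2.** Hold all problem constants except $\mu$ fixed, as in [1]. We may take $\gamma=\Theta(\kappa^{-2})$ and $c_1,c_2,m=O(1)$, which gives sample complexity $\widetilde O(\kappa^3/\epsilon^3)$. The proof uses only the following properties of the schedule:
$$
\eta_0=m^{-1/3},\qquad \eta_T\ge(m+T)^{-1/3},\qquad 0\le\eta_t^{-2}-\eta_{t-1}^{-2}\le\tfrac13 . \tag{7}
$$
It gives (6) with $S=\sum_{t=1}^T\eta_t^3$ in place of the logarithm. The alternative schedule $\eta_t=\max\{(m^{2/3}+t/3)^{-1/2},(m+T)^{-1/3}\}$ satisfies (7) and has $S\le\int_0^\infty(4+s/3)^{-3/2}ds+1=4$. It therefore achieves $O(\kappa^3/\epsilon^3)$ with no logarithmic factor, in analogy with [8].

**Remark 3.** On whole spaces, Assumption 4 can be replaced by the PL condition $\|\nabla_yf(a,y)\|^2\ge2\mu(\max f(a,\cdot)-f(a,y))$, with the maximum attained. Two known facts are then needed:

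- The distance $r$ from $y$ to the set of maximizers satisfies $\frac\mu2r^2\le\Phi-F$ and $\mu r\le\|\nabla_yF\|$ [17, Appendix A].
- The gradient $\nabla_af(a,y^*)$ is the same at all maximizers $y^*$ [18, Lemma A.5].

With $y^*(x)$ taken to be a maximizer nearest to $y$, these facts replace (11), and the rest of the proof is unchanged.

## 4 Conclusion

The convergence of NSTORM follows from one descent estimate for $2\Phi-F$ and one estimator bound applied four times. The two parts interact only through the number $4\mathcal E-\mathcal D$. This proves the main theorem of [1], with its necessary corrections, and removes several of its parameter restrictions. We have not treated the adaptive variant ADA-NSTORM.

## Appendix A. Useful Lemmas

For a random sequence $z=(z_t)$, write
$$
\|z\|_\eta^2=\sum_{t=1}^T\eta_t\,\mathbb E\|z_t\|^2,\qquad \dot z_t=\frac{z_{t+1}-z_t}{\eta_t}.
$$
Thus $\dot x=-\gamma v$ and $\dot y=w$. With $p_t=\nabla_xF(x_t,y_t)$ and $q_t=\nabla_yF(x_t,y_t)$, define
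$$
\mathcal D=\gamma\|v\|_\eta^2+\|w\|_\eta^2,\qquad \mathcal E=\gamma\|v-p\|_\eta^2+\|w-q\|_\eta^2,\qquad S=\sum_{t=1}^T\eta_t^3 .
$$

We first record what the parameter conditions give. Since $m\ge8$, the schedule satisfies (7) and $\eta_t\le\frac12$. By (4) and the AM–GM inequality, $c_2\ge20L$ and $c_1\ge4\gamma(L_g^2+C_f^2)\ge8\gamma C_fL_g$. Hence
$$
c_1\eta_t\le1,\qquad c_2\eta_t\le1,\qquad L\eta_t\le\tfrac1{20},\qquad \gamma C_fL_g\eta_t\le\tfrac18 . \tag{8}
$$
Let $C=\max\{C_g,L_f\}$. Then
$$
\|v'_t\|_{\rm op}\le C,\qquad 2\gamma C^2\le1,\qquad 12\gamma L^2C^2\le1 . \tag{9}
$$
The first bound comes from Assumption 1 for $t=1$ and from the projection afterwards. The other two follow from $\gamma B\le1$ and (5). Since $\|v_t\|\le C\|v''_t\|$, induction shows that all iterates and estimators have finite second moments.

**Lemma 1.** (Descent) *For arbitrary square-integrable directions $v_t,w_t$ in the updates of $x_t$ and $y_t$,*
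$$\gamma\|\nabla\Phi(x)\|_\eta^2\le2\Delta+\tfrac38(4\mathcal E-\mathcal D).$$

*Proof.* Fix $(x,y)$, and put $(p,q)=\nabla F(x,y)$ and $\ell=LC_g^2+C_fL_g$. Expanding $f$ and then $g$ to first order gives
$$
\big|F(x+h,y+k)-F(x,y)-\langle p,h\rangle-\langle q,k\rangle\big|\le\tfrac\ell2\|h\|^2+\tfrac L2\|k\|^2 . \tag{10}
$$
Let $r=\|y-y^*(x)\|$, $G=\nabla_xF(x,y^*(x))$ and $\delta=G-p$. Strong concavity, used at $y^*(x)$ and at $y$, gives
$$
\tfrac\mu2r^2\le\Phi(x)-F(x,y)\le r\|q\|-\tfrac\mu2r^2 . \tag{11}
$$
Hence $\|\delta\|\le LC_gr\le\kappa C_g\|q\|$, and (5) yields $8\gamma\|\delta\|^2\le\|q\|^2$.

By (10) and (11),
$$
F(x+h,y)-\Phi(x)-\langle G,h\rangle\le\tfrac\ell2\|h\|^2+LC_gr\|h\|-\tfrac\mu2r^2\le\tfrac12(\ell+\kappa LC_g^2)\|h\|^2 .
$$
At $y=y^*(x)$ the left side is at least $-\frac\ell2\|h\|^2$. Maximizing over $y$ therefore gives
$$
\big|\Phi(x+h)-\Phi(x)-\langle G,h\rangle\big|\le\tfrac12(\ell+\kappa LC_g^2)\|h\|^2 . \tag{12}
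$$
In particular, $G=\nabla\Phi(x)$.

Now let $\Psi_t=2\Phi(x_t)-F(x_t,y_t)$. Apply (10) and (12) at $(x_t,y_t)$ with $h=-\gamma\eta_tv_t$ and $k=\eta_tw_t$. By (5) and (8),
$$\gamma\eta_t(3\ell+2\kappa LC_g^2)\le\gamma\eta_t(3C_fL_g+5\kappa LC_g^2)\le\tfrac38+\tfrac1{32}.$$
Omitting the index $t$ on the right, we obtain
$$
\tfrac2{\eta_t}(\Psi_t-\Psi_{t+1})\ge2\gamma\langle G+\delta,v\rangle+2\langle q,w\rangle-\tfrac{13}{32}\gamma\|v\|^2-\tfrac1{20}\|w\|^2 .
$$
Since $G-v=\delta-(v-p)$, polarization and Young's inequality give
$$
\begin{aligned}
2\langle G,v\rangle&\ge\|G\|^2+\|v\|^2-3\|\delta\|^2-\tfrac32\|v-p\|^2,\\
2\langle\delta,v\rangle&\ge-5\|\delta\|^2-\tfrac15\|v\|^2,\\
2\langle q,w\rangle&=\|q\|^2+\|w\|^2-\|w-q\|^2 .
\end{aligned}
$$
The term $\|q\|^2$ absorbs $8\gamma\|\delta\|^2$, and $\frac45-\frac{13}{32}>\frac38$. Therefore
$$
\tfrac2{\eta_t}(\Psi_t-\Psi_{t+1})\ge\gamma\|G\|^2+\tfrac38\big(\gamma\|v\|^2+\|w\|^2\big)-\tfrac32\big(\gamma\|v-p\|^2+\|w-q\|^2\big).
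$$
Multiply by $\eta_t$, sum over $t\le T$ and take expectations. The lemma follows because $\Psi_1=\Phi(x_1)$ and $\Psi_{T+1}\ge\Phi(x_{T+1})\ge\Phi_*$. ∎

**Lemma 2.** (One estimator) *Let $H(z;\omega)$ have mean $H(z)$ and variance at most $\nu^2$, and suppose that $\mathbb E\|H(z;\omega)-H(z';\omega)\|^2\le K^2\|z-z'\|^2$. Let $s$ be the estimator (2), where $c\ge\frac23$, $c\eta_t\le1$, and each $\omega_t$ is independent of $(z_1,\dots,z_t,\omega_1,\dots,\omega_{t-1})$. Put*
$$R=2K^2\|\dot z\|_\eta^2+\nu^2\big(m^{1/3}+2c^2S\big).$$

*(a) We have $c\|s-H(z)\|_\eta^2\le R$. This remains true if each update is projected onto a closed convex set containing all the means $H(z)$.*

*(b) If $c\ge2$ and there is no projection, then $\|\dot s\|_\eta^2\le2R$.*

*Proof.* Write $e_t=s_t-H(z_t)$, $b=c\eta_t^2\le\frac12$ and $\omega=\omega_{t+1}$. Define
$$X=H(z_{t+1};\omega)-H(z_t;\omega)+b\big(H(z_t;\omega)-H(z_t)\big).$$
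Before projection, $e_{t+1}=(1-b)e_t+(X-\mathbb E_\omega X)$. The last term is conditionally centered, and projection cannot increase the error. Hence
$$
\mathbb E\|e_{t+1}\|^2\le(1-b)^2\,\mathbb E\|e_t\|^2+2K^2\eta_t^2\,\mathbb E\|\dot z_t\|^2+2b^2\nu^2 .
$$
By (7), $\eta_t^{-1}-\eta_{t-1}^{-1}\le\frac13\eta_t\le\frac c2\eta_t$, so $(1-b)^2/\eta_t\le\eta_t^{-1}-\frac32c\eta_t\le\eta_{t-1}^{-1}-c\eta_t$. Dividing the previous display by $\eta_t$ gives
$$
c\eta_t\mathbb E\|e_t\|^2\le\frac{\mathbb E\|e_t\|^2}{\eta_{t-1}}-\frac{\mathbb E\|e_{t+1}\|^2}{\eta_t}+2K^2\eta_t\mathbb E\|\dot z_t\|^2+2c^2\nu^2\eta_t^3 .
$$
Summing and using $\mathbb E\|e_1\|^2\le\nu^2$ proves (a).

For (b), write
$$s_{t+1}-s_t=\big(H(z_{t+1};\omega)-H(z_t;\omega)\big)+b\big(H(z_t;\omega)-s_t\big).$$
This gives $\mathbb E\|\dot s_t\|^2\le2K^2\mathbb E\|\dot z_t\|^2+2c^2\eta_t^2(\nu^2+\mathbb E\|e_t\|^2)$. Summing with weights $\eta_t$ and using $c\eta_t\le1$ yields $\|\dot s\|_\eta^2\le R+2\|e\|_\eta^2\le2R$. ∎

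## Appendix B. Proof of Theorem 1

Put $N_i=m^{1/3}+2c_i^2S$ for $i=1,2$.

**Lemma 3.** (Estimation) *The NSTORM directions satisfy*
$$4\mathcal E-\mathcal D\le13m^{1/3}\sigma^2+\tfrac52\Lambda S .$$

*Proof.* Compare each estimator with the mean of its own oracle:
$$
e^u=u-g(x),\quad e'=v'-\nabla g(x),\quad e''=v''-\nabla_af(u,y),\quad e^w=w-\nabla_yf(u,y).
$$
Let $Z=\|\dot u\|_\eta^2+\|w\|_\eta^2$. Lemma 2(a) gives
$$
\begin{aligned}
c_1\|e^u\|_\eta^2&\le R_u:=2L_f^2\gamma^2\|v\|_\eta^2+\sigma_g^2N_1, &\qquad c_1\|e''\|_\eta^2&\le2L^2Z+\sigma_f^2N_1,\\
c_1\|e'\|_\eta^2&\le R':=2L_g^2\gamma^2\|v\|_\eta^2+\sigma_{g'}^2N_1, &\qquad c_2\|e^w\|_\eta^2&\le2L^2Z+\sigma_f^2N_2,
\end{aligned}
$$
and Lemma 2(b) gives $Z\le2R_u+\|w\|_\eta^2$.

At each iteration,
$$v-p=e'\,\nabla_af(u,y)+v'e''+\nabla g(x)\big(\nabla_af(u,y)-\nabla_af(g(x),y)\big).$$
Thus $\|v-p\|\le C_f\|e'\|+C\|e''\|+C_gL\|e^u\|$. Also $\|w-q\|\le\|e^w\|+L\|e^u\|$. Since $4\gamma C_f^2+2+4\gamma C_g^2\le c_1$, the Cauchy–Schwarz inequality gives
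$$
\begin{aligned}
4\gamma\|v-p\|^2&\le c_1\big(\|e'\|^2+2\gamma C^2\|e''\|^2+L^2\|e^u\|^2\big),\\
4\|w-q\|^2&\le8\|e^w\|^2+4c_1L^2\|e^u\|^2 .
\end{aligned}
$$
Take expectations, sum with weights $\eta_t$, and insert the four error bounds. By (4) and (9), the coefficient of $Z$ is $4\gamma C^2L^2+16L^2/c_2\le\frac13+\frac4{45}<\frac12$. Using also $2\gamma C^2\le1$ and the bound on $Z$, we get
$$
4\mathcal E\le R'+(1+5L^2)R_u+\tfrac12\|w\|_\eta^2+\sigma_f^2\big(N_1+8N_2/c_2\big).
$$
On the right, the coefficient of $\gamma\|v\|_\eta^2$ is $\gamma(2L_g^2+2L_f^2+10L^2L_f^2)\le\gamma B\le1$. Hence
$$
4\mathcal E-\mathcal D\le\big(\sigma_g^2+\sigma_{g'}^2+\sigma_f^2+5L^2\sigma_g^2\big)N_1+8\sigma_f^2N_2/c_2 .
$$
The coefficient of $m^{1/3}$ is at most $13\sigma^2$, because $8/c_2\le12$. The coefficient of $S$ is at most $\frac52\Lambda$, because $16c_2\le8+8c_2^2\le2c_1^2+8c_2^2$. ∎

*Proof of Theorem 1.* Since $S=\sum_{t=1}^T(m+t)^{-1}\le\ln(1+T/m)$, Lemmas 1 and 3 give
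$$
\gamma\|\nabla\Phi(x)\|_\eta^2\le2\Delta+5m^{1/3}\sigma^2+\tfrac{15}{16}\Lambda S\le M .
$$
By Cauchy–Schwarz and $\eta_t\ge(m+T)^{-1/3}$,
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(x_t)\|\le(m+T)^{1/6}\sqrt{\frac M{\gamma T}}\le\big(m^{1/6}+T^{1/6}\big)\sqrt{\frac M{\gamma T}},
$$
which is (6). ∎

## Appendix C. Toy Examples

All three examples satisfy Assumptions 1–4 and the parameter conditions printed in [1]. Those conditions consist of $\gamma\le(B^2+20\kappa^4C_g^2)^{-1/2}$ and lower bounds on $c_1$, $c_2$ and $m$. The first two examples have $L=1$, so they also satisfy (5).

**Example 1: the factor $m^{1/3}$ is necessary.** Take $\mathcal X=\mathcal A=\mathcal Y=[-1,1]$, $x_1=0$, $g(x;\xi)=x$ and
$$f(a,y;\zeta)=\tfrac12a^2+\zeta a-\tfrac12y^2,$$
where $\zeta$ is a uniform random sign. Then $\Phi(x)=x^2/2$. Fix admissible $\gamma,c_1,c_2$, put $T=\lfloor m^{2/3}/(4c_1)\rfloor$, and let $m\to\infty$.

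The method has $y_t=0$ and $v_t=x_t+e_t$, where $e_1=\zeta_1$ and
$$
e_{t+1}=(1-c_1\eta_t^2)e_t+c_1\eta_t^2\zeta_{t+1},\qquad x_{t+1}=(1-\gamma\eta_t)x_t-\gamma\eta_te_t .
$$
Both sequences stay in $[-1,1]$. For $t\le T$ we have $|e_t-\zeta_1|\le2c_1Tm^{-2/3}\le\frac12$. It follows that $|x_t|\ge\frac12\big(1-(1-\gamma\eta_T)^{t-1}\big)$.

The left side of (6) is therefore at least $\frac12-(2\gamma\eta_TT)^{-1}$, which tends to $\frac12$. The right side is $O(\sqrt M\,m^{-1/6})$. Thus (6) requires $M=\Omega(m^{1/3})$, whereas $M_0=O(\ln m)$.

**Example 2: the coefficient of $\Delta$ must exceed $1$.** We show that, for every constant $A$, (6) can fail with $M=\Delta+A\big(m^{1/3}\sigma^2+\Lambda\ln(m+T)\big)$.

Take $\mathcal X=\mathcal A=\mathbb R$, $\mathcal Y=[-1,1]$, the exact outer function $f(a,y)=a-y^2/2$, and
$$
g(x;\xi)=\varphi(x)+\xi\sin(x-x_1),\qquad \varphi(0)=0,\quad \varphi'(x)=2\min\{1,\max\{x,0\}\}.
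$$
Here $\xi=-s$ with probability $0.9$ and $\xi=9s$ otherwise, where $0<s\le\frac19$. We may take $C_g=C_f=2$, $L_f=L_g=3$ and $\sigma^2=O(s^2)$. Then $\Phi=\varphi$ and $v_t=v'_t$. Fix admissible $\gamma,c_1,c_2$, and for a small $\theta>0$ set
$$
h=\gamma m^{-1/3},\qquad T=\lfloor\theta m^{2/3}\rfloor,\qquad x_1=1+(2-s/2)hT .
$$
Thus $\Delta=(4-s)hT+1$. Since $|v_1|\le3$ and $|v_t|\le2$ afterwards, we always have $x_t\ge1$ for $t\le(1-s/4)T$. These bounds also allow $\mathbb R$ to be replaced by large compact intervals.

Until $x_t$ falls below $1$, the run agrees with the one in which $\varphi(x)=2x-1$ everywhere. In that run, condition on $\xi_1=-s$, and put $d_t=v_t-(2-s)$ and $b=c_1\eta_t^2$. Then $d_1=0$ and
$$|d_{t+1}|\le|(1-b)d_t+bs+n_t|,$$
where $n_t$ is conditionally centered with second moment at most $9s^2(2h+b)^2$. By convexity, $\mathbb Ed_{t+1}^2\le\mathbb Ed_t^2+O(s^2m^{-2/3})$. Hence $\mathbb Ed_t^2=O(\theta s^2)$ for $t\le T$.

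By Markov's inequality we can fix $\theta$, independently of $s$ and $m$, so that $\frac1T\sum_{t\le T}|d_t|\le s/2$ with conditional probability at least $\frac89$. On this event, whose unconditional probability is at least $0.8$, we have $x_t\ge1$ for all $t\le T$.

As $m\to\infty$, the left side of (6) is therefore at least $2\big(0.8+0.2(1-s/4)\big)-o(1)=2-s/10-o(1)$. The right side tends to $\sqrt{4-s+O(s^2)}=2-s/4+O(s^2)$. For small $s$, (6) fails.

**Example 3: condition (5) cannot be dropped.** Take exact oracles with
$$
g(x)=\lambda x,\qquad f(a,y)=\lambda^{-1}\big(-4a^2+8ay-\tfrac12y^2\big),
$$
on $\mathcal X=[-1,1]$, $\mathcal A=[-\lambda,\lambda]$ and $\mathcal Y=[-8\lambda,8\lambda]$. We may use $L=16/\lambda$, $\mu=1/\lambda$, $C_g=L_f=\lambda$ and $L_g=1$. Then $B=2\lambda^2+O(1)$, so $\gamma=1/(4\lambda^2)$ meets the printed condition for large $\lambda$. Fix such a $\lambda$ and admissible $c_1,c_2,m$.

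All estimators are exact. With $a_t=\lambda x_t$, we have $\Phi'(x_t)=56a_t$ and
$$
\begin{pmatrix}a_{t+1}\\ y_{t+1}\end{pmatrix}=\Big(I+\frac{\eta_t}\lambda J\Big)\begin{pmatrix}a_t\\ y_t\end{pmatrix},\qquad J=\begin{pmatrix}2&-2\\ 8&-1\end{pmatrix}.
$$
The eigenvalues of $J$ are $(1\pm i\sqrt{55})/2$, so every nonzero solution of this recursion grows faster than any power of $t$. Since $|y_{t+1}|\le|y_t|+8|a_t|$, the average $\frac1T\sum_{t\le T}56|a_t|$ tends to infinity. With zero variances, the right side of (6) tends to zero.

Fix a $T$ at which the average exceeds the right side. Both quantities are proportional to $|x_1|$, so we may take $x_1\ne0$ small enough that the first $T+1$ iterates remain in the domains. The strict violation of (6) persists for sufficiently small positive variance bounds, with either $M$ or $M_0$.
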